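# Lossless Decentralization of First-Order Methods and a Sharp Network Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every fixed-step first-order method for smooth convex, strongly convex or composite minimization has a decentralized version with the same worst-case guarantee, up to an arbitrarily small error. This version is built explicitly from a dual certificate of the centralized performance estimation problem (PEP). It makes the same oracle calls and works on directed, time-varying networks. If the averaging matrices contract disagreement by a factor $\lambda<3-2\sqrt2$, a method for smooth convex problems with $K$ oracle calls needs only $K+O(\log K)$ communication rounds. On other networks, this count is multiplied by a mixing time. We also prove that the threshold $3-2\sqrt2$ is sharp: above it, keeping the exact guarantee of the optimized gradient method requires at least $(1+\eta)K$ rounds for some $\eta>0$, even with three agents.

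## I. Introduction

We study how much of the worst-case performance of a first-order method survives when its objective is spread over a network. A group of $N$ agents wants to solve

$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+h(x),\qquad f=\frac1N\sum_{i=1}^N f_i. \tag{1}$$

Only agent $i$ knows $f_i$, which belongs to the class $\mathcal F_{\mu,L}$ of $L$-smooth, $\mu$-strongly convex functions, with $0\le\mu<L$. The closed proper convex function $h$ is known to all agents and may be zero. The agents start from a common point $x^0$. We fix a minimizer $x^*$ and measure heterogeneity by

$$\zeta^2=\frac1N\sum_{i=1}^N\|\nabla f_i(x^*)-\nabla f(x^*)\|^2 .$$

In one *round*, the agents multiply some of their stored vectors by an averaging matrix from

$$\mathcal W_\lambda=\{W:\ W\mathbf 1=W^T\mathbf 1=\mathbf 1,\ \ \|W-\mathbf 1\mathbf 1^T/N\|_2\le\lambda\}.$$

The matrix need not be symmetric and may change at every round. Following [1], [2], a *decentralized method* is a fixed sequence of local oracle calls, rounds and linear combinations. Its coefficients are set in advance and shared by all agents. Its performance is evaluated at the average $\bar x$ of the local outputs.

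Colla and Hendrickx [1] showed how to compute worst-case bounds for a given decentralized method using the PEP approach [3], [4]. In centralized optimization, this approach has also produced exactly optimal methods, such as OGM [5], [6], ITEM [7] and OptISTA [8]. Their proofs are tight and leave no visible room for disagreement between agents. We ask whether such guarantees can nevertheless be kept on a network, and how many rounds this takes.

### A. Contributions

Theorem 1 converts any fixed-step method into a decentralized one with the same bound on the objective gap, or on the distance to the solution. The method need not be stationary or robust, and it need not have a known Lyapunov function. When $\mu=0$ and $\lambda<3-2\sqrt2\approx0.17$, all but logarithmically many oracle calls are followed by a single round. Corollary 1 covers all other values of $\lambda$.

Theorem 2 shows that this threshold cannot be increased. For OGM, the overhead in rounds changes from at most logarithmic to linear in $K$ as $\lambda$ crosses $3-2\sqrt2$.

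### B. Related work

Methods with optimal *orders* of complexity are known for fixed networks [9], [10] and time-varying ones [11], [12]. Each has a dedicated analysis and loses a constant factor in oracle complexity. The exact rate of gradient descent can be kept when there is enough communication [13], [14]; see also [15] for gradient tracking, and [16] for a frequency-domain synthesis of stationary methods.

The closest general results are the separation principles of Han [17] and of Van Scoy and Lessard [18]. They combine a centralized method with a consensus estimator, but do not preserve its guarantee. The survey [19] lists a universal conversion technique among its open questions.

Several of our ingredients are borrowed. The split into average and centered parts is used in [1], [13], and symmetric worst-case instances in [2]. Our factorization of the certificate is a finite-horizon form of the multiplier factorization of Zames and Falb [20], followed by the scattering transformation of passivity theory [21]. The correction step of our algorithm resembles the dual update of EXTRA [22], with gains given by an indefinite information recursion as in [23].

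## II. Fixed-step methods and their certificates

We translate the problem so that $x^0=0$ and rescale $F$ so that $L-\mu=1$. This affects none of our results.

**Definition 1 (Fixed-step method).** Let $n=K+1$. A fixed-step method $\mathcal M$ with $K$ calls is given by a lower triangular matrix $H\in\mathbb R^{n\times n}$, through

$$x_k=x^0-\sum_{j\le k}H_{kj}g_j,\qquad k=1,\dots,n. \tag{2}$$

Each $k$ is either a *gradient call*, with $H_{kk}=0$ and $g_k=\nabla f(x_k)$, or a *proximal call*, with $H_{kk}>0$ and $g_k\in\partial h(x_k)$. The output is $x_n$, and $n$ counts as a gradient call that is never executed.

If there is no proximal call, then $h=0$. Otherwise, we require that call $K$ is proximal, that $x_n=x_K$, and that in each row of $H$ the gradient entries and the proximal entries have the same sum.

The last condition makes the minimizers fixed points of the method. We consider the two criteria

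$$\mathcal P_{\rm obj}(x)=\frac{F(x)-F(x^*)}{L},\qquad \mathcal P_{\rm dist}(x)=\|x-x^*\|^2 .$$

For either one, $w(\mathcal M)$ is the smallest constant such that $\mathcal P(x_n)\le w(\mathcal M)\|x^0-x^*\|^2$ on all centralized instances, in all dimensions.

*Inputs and responses.* Each call has an input $v_k$, a response $a_k$ and a parameter $\gamma_k$:

| Call | $v_k$ | $a_k$ | $\gamma_k$ |
|---|---|---|---|
| gradient | $x_k$ | $g_k-\mu x_k$ | $1$ |
| proximal | $x_k+H_{kk}g_k$ | $g_k$ | $H_{kk}$ |

Equation (2) amounts to prescribing each $v_k$ as a linear combination of $a_1,\dots,a_{k-1}$.

*Data sets.* We use two families of nodes. The first contains the gradient calls and a node $*$. The second contains the proximal calls and a node $\dagger$. Both $*$ and $\dagger$ stand for the minimizer. A *data set* assigns a triple $(x_j,a_j,\psi_j)$ to each node. These triples represent the points, (sub)gradients and values of $f-\frac\mu2\|\cdot\|^2$ in the first family, and of $h$ in the second.

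A data set *follows the method* if it satisfies (2), $x_\dagger=x_*$ and $a_\dagger=-(a_*+\mu x_*)$, with $a_\dagger=0$ when there is no proximal call. For nodes $j,l$ of the same family, define

$$\begin{aligned}
q_{jl}&=\langle a_l,x_j-x_l\rangle+\tfrac12\|a_j-a_l\|^2,& b_j&=a_j-x_j&&\text{(first family)},\\
q_{jl}&=\langle a_l,x_j-x_l\rangle,& b_j&=-x_j&&\text{(second family)}.
\end{aligned}$$

Thus $b_k=\gamma_ka_k-v_k$ for every call. Expanding gives, in both families,

$$q_{jk}+q_{kl}-q_{jl}=\langle a_k-a_l,\ b_k-b_j\rangle. \tag{3}$$

By the interpolation theorem [4, Theorem 4], a data set comes from actual functions of our classes if and only if all the *slacks* $\psi_j-\psi_l-q_{jl}$ are nonnegative.

On a data set, the criteria read $\mathcal P_{\rm dist}=\|x_n-x_*\|^2$ and

$$L\,\mathcal P_{\rm obj}=\psi_n-\psi_*+\tfrac\mu2\big(\|x_n\|^2-\|x_*\|^2\big)+(\psi_K-\psi_\dagger).$$

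The last term is present only if there are proximal calls.

**Definition 2 (Certificate).** A certificate for $w>0$ is a family of weights $\nu_{jl}\ge0$, indexed by distinct nodes of the same family, such that every data set following the method satisfies

$$\mathcal P/w+\sum_{j,l}\nu_{jl}(\psi_j-\psi_l-q_{jl})\le\|x_*\|^2. \tag{4}$$

The next statement is a form of the usual PEP duality.

**Proposition 1.** *Every $w>w(\mathcal M)$ has a certificate whose weights are all positive.*

*Proof.* Adding a linear function to $f$ and subtracting it from $h$ changes neither the points, the slacks nor $\mathcal P$. We may thus assume $a_\dagger=0$, and normalize $\psi_*=\psi_\dagger=0$. All terms of (4) are then linear in $(X,\psi)$, where $X$ is the Gram matrix of $x_*,g_1,\dots,g_n$.

Let $\mathcal C$ be the closed convex cone of pairs $(X,\psi)$ with $X\succeq0$ and nonnegative slacks. Each element of $\mathcal C$ describes an actual run of the method. If $x_*=0$, that run never leaves the minimizer and the element is zero. Hence $\|x_*\|^2-\mathcal P/w$ is positive on $\mathcal C\setminus\{0\}$.

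This remains true after subtracting a small positive multiple of the sum of all slacks. The resulting functional therefore lies in the interior of the dual cone of $\mathcal C$. That dual cone is the closure of the convex set of functionals $\operatorname{tr}(ZX)+\sum\nu_{jl}(\psi_j-\psi_l-q_{jl})$, with $Z\succeq0$ and $\nu\ge0$. A convex set contains the interior of its closure, which gives the result. ∎

We view $\nu_{jl}$ as the weight of an arc from $j$ to $l$. A node is *balanced* if its incoming and outgoing weights have the same sum. Put

$$c=1/(Lw)\ \text{ for }\mathcal P_{\rm obj},\qquad c=0\ \text{ for }\mathcal P_{\rm dist}.$$

The values $\psi_j$ are free in (4), so they must cancel. Hence all calls are balanced except $n$, and $K$ if it is proximal. These receive $c$ more than they send.

The following bound does not depend on $H$. It is proved in the Appendix.

**Proposition 2.** *Let $\rho=\frac{\sqrt L+\sqrt\mu}{\sqrt L-\sqrt\mu}$. Every certificate satisfies*

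$$\sigma:=\tfrac12\sum_k(\nu_{k*}+\nu_{*k})\le8n^3\rho^{2K}.$$

## III. From a certificate to a decentralized method

**Theorem 1 (Lossless decentralization).** *Let $\mathcal M$ be a fixed-step method with $K$ calls. Set $\lambda_0=3-2\sqrt2$ for $\mathcal P_{\rm obj}$ and $\lambda_0=1/3$ for $\mathcal P_{\rm dist}$. Let $w>w(\mathcal M)$, $\varepsilon>0$ and $0<\lambda<\lambda_0$, and put*

$$\Gamma=1+8(K+1)^3\rho^{2K+2}/\varepsilon .$$

*There is a decentralized method in which each agent makes the same numbers of gradient and proximal calls as $\mathcal M$, and which uses at most*

$$K+\frac{\log\Gamma}{\log(\lambda_0/\lambda)} \tag{5}$$

*rounds, with at most three vectors per round. For all $N$ and $d$, every instance of (1) and every sequence of matrices in $\mathcal W_\lambda$, it satisfies*

$$\mathcal P(\bar x)\le w\left(\|x^0-x^*\|^2+\varepsilon\,\zeta^2/L^2\right). \tag{6}$$

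The bound (5) does not depend on how close $w$ is to $w(\mathcal M)$. When $\mu=0$, we have $\rho=1$ and the overhead is logarithmic in $K/\varepsilon$. When $0<\mu\le L/2$, it contains an additional term $O(K\sqrt{\mu/L})$.

### A. Factoring the certificate

Fix a certificate for $w$. If $c>0$, add to the first family a node $\diamond$, which will represent the average output, with a single arc $\nu_{n\diamond}=c$. If call $K$ is proximal, also add $c$ to $\nu_{K\dagger}$. All calls are now balanced. We denote the extended weights by $\nu^n$ and set $\Omega=\sum\nu^n_{jl}q_{jl}$.

We eliminate the calls in reverse order. For $k=n,\dots,1$, define

$$D_k=\sum_j\nu^k_{jk}=\sum_l\nu^k_{kl},\qquad \nu^{k-1}_{jl}=\nu^k_{jl}+\frac{\nu^k_{jk}\nu^k_{kl}}{D_k},$$

where $j\ne l$ range over the nodes that remain after removing $k$. This operation preserves the difference between incoming and outgoing weight at every remaining node.

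Positive weights ensure that every $D_k>0$, and this is our only use of positivity. **Theorem 1 therefore also holds for $w=w(\mathcal M)$ whenever this value has a certificate with all $D_k>0$.**

Multiply (3) by $\nu^k_{jk}\nu^k_{kl}/D_k$ and sum over $j,l$. Since $q_{jj}=0$, we obtain

$$\sum\nu^k_{jl}q_{jl}=\sum\nu^{k-1}_{jl}q_{jl}+D_k\langle a_k-\tilde a_k,\ b_k-\tilde b_k\rangle, \tag{7}$$

where $\tilde a_k=\sum_l\nu^k_{kl}a_l/D_k$ and $\tilde b_k=\sum_j\nu^k_{jk}b_j/D_k$. No arc ever leaves $\diamond$, so the only arc left at the end is $\nu^0_{*\diamond}=c$. Hence

$$\Omega=c\,q_{*\diamond}+\sum_{k=1}^nD_k\langle a_k-\tilde a_k,\ b_k-\tilde b_k\rangle. \tag{8}$$

Call a data set *anchored* if $x_*=x_\dagger=x_\diamond=0$ and $a_\dagger=0$. For such data, put $\xi=(\xi_*,\xi_\diamond)=(a_*,a_\diamond)$, omitting the second component when $c=0$. Separating the contribution of the calls from that of $\xi$, write

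$$\sqrt{D_k\gamma_k}\,(a_k-\tilde a_k)=\alpha_k-u_k^T\xi,\qquad \sqrt{D_k/\gamma_k}\,(b_k-\tilde b_k)=\beta_k-{u'_k}^T\xi .$$

The coefficient vectors $u_k,u_k'$ are nonnegative, and they vanish for proximal calls. Define

$$y_k=\frac{\beta_k+\alpha_k}2,\quad o_k=\frac{\beta_k-\alpha_k}2,\quad p_k=\frac{u'_k+u_k}2,\quad r_k=\frac{u'_k-u_k}2 .$$

Since $b_k=\gamma_ka_k-v_k$, we have

$$\begin{aligned}
o_k&=-\tfrac12\sqrt{D_k/\gamma_k}\;v_k+(\text{terms from earlier calls}),\\
y_k&=\sqrt{D_k\gamma_k}\;a_k+(\text{terms from }v_k\text{ and earlier calls}).
\end{aligned} \tag{9}$$

The change of variables from $(v_1,a_1,v_2,\dots)$ to $(o_1,y_1,o_2,\dots)$ is thus triangular and invertible. In the new variables, method (2) reads $o=Sy$ for a strictly lower triangular matrix $S$.

*Notations.* For a tuple of vectors $z$ and a symmetric matrix $M$, we write $\|z\|_M^2=\sum M_{jl}\langle z_j,z_l\rangle$. Inequalities between quadratic forms are proved for scalars, and extend to vectors by summing over coordinates.

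Let $\varepsilon'=\varepsilon/L^2$. Define symmetric matrices $M_0,\dots,M_n$, of size at most two, by

$$\xi^TM_k\xi=\varepsilon'\xi_*^2+\tfrac12\sum\nu^k_{jl}(\xi_j-\xi_l)^2,\qquad \xi_j:=0\ \text{ for }j\notin\{*,\diamond\}. \tag{10}$$

On anchored data, (8) becomes

$$\Omega+\varepsilon'\|\xi_*\|^2=\|\xi\|^2_{M_0}+\sum_{k=1}^n\Big(\|y_k-p_k^T\xi\|^2-\|o_k-r_k^T\xi\|^2\Big). \tag{11}$$

Set $\tau=1/\sqrt2$ if $c>0$ and $\tau=1/2$ if $c=0$. In both cases, $\lambda_0=\frac{1-\tau}{1+\tau}$.

**Lemma 1.** *The following properties hold.*

1. *$\|S\|_2\le1$.*
2. *$M_k\succ0$ and $M_k-p_kp_k^T=M_{k-1}-r_kr_k^T$. The ratios $G_k=\det M_k/\det M_{k-1}$ satisfy $G_k\ge1$ and $\prod_{k=1}^nG_k\le\Gamma$.*
3. *$r_k^TM_{k-1}^{-1}r_k\le\tau^2$.*

*Proof.* (1) Take anchored data that follow the method, with $\xi=0$ and $\psi=0$. Then $\mathcal P\ge0$, so (4) gives $\sum\nu_{jl}q_{jl}\ge0$. The added arcs contribute $\frac c2\|a_n\|^2\ge0$ to $\Omega$. By (11), $\|y\|^2-\|Sy\|^2\ge0$, and $y$ is arbitrary.

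(2) Evaluate (7) on anchored data that vanish on all calls. This gives

$$M_k-M_{k-1}=p_kp_k^T-r_kr_k^T=\tfrac12\big(u_k{u'_k}^T+u'_ku_k^T\big),$$

so every entry of $M_k$ is nondecreasing in $k$. If $c>0$, then

$$M_0=\begin{pmatrix}\varepsilon'+c/2&-c/2\\-c/2&c/2\end{pmatrix},\qquad M_n=\begin{pmatrix}\varepsilon'+\sigma&0\\0&c/2\end{pmatrix}.$$

The off-diagonal entry thus stays nonpositive, and $\det M_k$ is positive and nondecreasing. If $c=0$, the scalar $M_k$ grows from $\varepsilon'$ to $\varepsilon'+\sigma$. In both cases, $\prod G_k=1+\sigma L^2/\varepsilon$. Proposition 2 and $L=L/(L-\mu)\le\rho$ bound this by $\Gamma$.

(3) Only gradient calls matter. Draw a pair $(j,l)$ with probability $\nu^k_{jk}\nu^k_{kl}/D_k^2$. Then $r_k^T\xi=\frac12\sqrt{D_k}\,\mathbb E[\xi_j-\xi_l]$. Jensen's inequality gives

$$(r_k^T\xi)^2\le\tfrac14\sum\frac{\nu^k_{jk}\nu^k_{kl}}{D_k}(\xi_j-\xi_l)^2\le\tfrac14\sum\nu^{k-1}_{jl}(\xi_j-\xi_l)^2\le\tfrac12\,\xi^TM_{k-1}\xi .$$

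This settles the case $c>0$.

If $c=0$, take $\xi_*=1$, so that $\xi_j-\xi_l\in\{0,\pm1\}$. The square of its mean is at most the larger of the probabilities of $+1$ and $-1$. Multiplied by $D_k$, these probabilities are at most the total weights leaving and entering $*$ in $\nu^{k-1}$, respectively. Node $*$ is balanced, so both totals equal $M_{k-1}-\varepsilon'$. Hence $r_k^2\le M_{k-1}/4$. ∎

### B. The algorithm

Each agent runs the centralized rule $o=Sy$ on averaged versions $\hat y_k$ of its own variables $y_k$. It corrects this rule with an estimate $\hat\xi$ of its heterogeneity.

**Algorithm 1** (run by every agent $i$). Set $z_0=\hat\xi_0=0$. For $k=1,\dots,n$:

1. Compute $\hat o_k=\sum_{j<k}S_{kj}\hat y_j$.
2. Using (9) and the agent's own earlier calls, choose $v_k$ so that $o_k=\hat o_k+r_k^T\hat\xi_{k-1}$. If $k=n$, output $v_n$ and stop.
3. Call $\nabla f_i$ or $\operatorname{prox}_{\gamma_kh}$ at $v_k$, and compute $a_k$ and $y_k$.
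4. Set $\hat y_k^-=y_k-p_k^T\hat\xi_{k-1}$ and $z_k^-=z_{k-1}+p_k\hat y_k^--r_k\hat o_k$.
5. Apply $n_k=1+\lfloor\log G_k/\log(\lambda_0/\lambda)\rfloor$ rounds to $(\hat y_k^-,z_k^-)$, and call the result $(\hat y_k,z_k)$.
6. Set $\hat\xi_k=\hat\xi_{k-1}+M_k^{-1}(z_k^--z_k)$.

Step 5 transmits at most three vectors, and Lemma 1 bounds $\sum_{k\le K}n_k$ by (5). This step preserves averages and contracts centered parts by the factor

$$\lambda^{n_k}\le\lambda_0(\lambda/\lambda_0)^{n_k}\le\lambda_0/G_k. \tag{12}$$

### C. Performance guarantee

**Lemma 2.** *Let $M\succ0$, $0\le t<1$ and $p^TM^{-1}p\le t^2$. The quadratic form*

$$E_{M,p}(y,z)=\|y\|^2-\|z\|^2_{M^{-1}}+2\|z-py\|^2_{(M-pp^T)^{-1}}$$

*lies between $\frac{1-t}{1+t}$ and $\frac{1+t}{1-t}$ times $\|y\|^2+\|z\|^2_{M^{-1}}$.*

*Proof.* After changing coordinates and decreasing $t$, we may assume that $M=I$ and that $p$ is $t$ times the first basis vector. The other component of $z$, if any, enters $E_{M,p}$ with coefficient one. The remaining part is

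$$\frac{(1+t^2)(y^2+z_1^2)-4t\,yz_1}{1-t^2},$$

whose eigenvalues are $\frac{1-t}{1+t}$ and $\frac{1+t}{1-t}$. ∎

*Proof of Theorem 1.* For the analysis only, complete iteration $n$ of Algorithm 1, with exact averaging in Step 5. Each agent then has a data set for its own functions $f_i$ and $h$, where we put $x_*=x_\dagger=x^*$, $a_\dagger=-\nabla f(x^*)$ and $x_\diamond=\bar x$.

We split every local vector into its average, marked with a bar, and its centered part, marked with $\perp$. Inner products of centered parts are averaged over the agents.

*Step 1: reduction to the centered data.* The average of $\hat\xi_k$ is always zero. Therefore $\hat y_k$ and $y_k$ have the same average, and $\bar o=S\bar y$. The average data thus follow the method.

Averaging the interpolation inequalities of the agents gives

$$\bar\psi_j-\bar\psi_l-\bar q_{jl}\ge q^\perp_{jl},$$

where $\bar q$ and $q^\perp$ denote $q$ evaluated on the average and centered data. Let $\bar{\mathcal P}$ be the criterion evaluated on the average data. By (4),

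$$\bar{\mathcal P}/w+\sum\nu_{jl}q^\perp_{jl}\le\|x^*\|^2 .$$

For the distance criterion, $\bar{\mathcal P}=\mathcal P(\bar x)$.

For the objective criterion, $\bar x_n=x_\diamond$ implies $\bar q_{n\diamond}\ge0$, so $\bar\psi_\diamond\le\bar\psi_n-q^\perp_{n\diamond}$. If there are proximal calls, convexity also gives $h(\bar x)=h(\bar x_K)\le\bar\psi_K$. Hence $\mathcal P(\bar x)/w\le\bar{\mathcal P}/w-c\,q^\perp_{n\diamond}$.

The centered data are anchored, so $q^\perp_{K\dagger}=0$. For both criteria, we obtain

$$\mathcal P(\bar x)/w\le\|x^*\|^2-\Omega^\perp .$$

The centered data also satisfy $\|\xi_*\|^2=\zeta^2$. To prove (6), it now suffices to show that (11) is nonnegative on them. All variables below are centered parts.

*Step 2: a telescoping identity.* Let

$$\Phi_k=\|M_k(\hat\xi_k-\xi)+z_k\|^2_{M_k^{-1}}\ge0,$$

so that $\Phi_0=\|\xi\|^2_{M_0}$. Fix $k$ and put $e=\hat\xi_{k-1}-\xi$. The algorithm gives

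$$y_k-p_k^T\xi=\hat y_k^-+p_k^Te,\qquad o_k-r_k^T\xi=\hat o_k+r_k^Te,\qquad \Phi_k=\|M_ke+z_k^-\|^2_{M_k^{-1}} .$$

The $k$-th term of the sum in (11) is therefore

$$\|\hat y_k^-\|^2-\|\hat o_k\|^2+2\langle e,z_k^--z_{k-1}\rangle+\|e\|^2_{M_k}-\|e\|^2_{M_{k-1}}=\Phi_k-\Phi_{k-1}+R_k,$$

where

$$R_k=\|\hat y_k^-\|^2-\|z_k^-\|^2_{M_k^{-1}}-\|\hat o_k\|^2+\|z_{k-1}\|^2_{M_{k-1}^{-1}} .$$

Thus (11) equals $\Phi_n+\sum_kR_k$.

*Step 3: the effect of communication.* We have $z_k^--p_k\hat y_k^-=z_{k-1}-r_k\hat o_k$ and $M_k-p_kp_k^T=M_{k-1}-r_kr_k^T\succ0$. Hence

$$R_k=E_{M_k,p_k}(\hat y_k^-,z_k^-)-E_{M_{k-1},r_k}(\hat o_k,z_{k-1}). \tag{13}$$

Let $t=(p_k^TM_k^{-1}p_k)^{1/2}$. Taking determinants in the matrix identity and using Lemma 1 gives $1-t^2\ge(1-\tau^2)/G_k$. We claim that

$$\frac{1-t}{1+t}\ge\frac{\lambda_0}{G_k^2}. \tag{14}$$

This is clear if $t\le\tau$. If $t>\tau$, we use that $(1-t^2)^2\frac{1+t}{1-t}=(1+t)^3(1-t)$ is decreasing on $[\frac12,1]$. This gives

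$$\frac{1+t}{1-t}\le\frac1{\lambda_0}\left(\frac{1-\tau^2}{1-t^2}\right)^2\le\frac{G_k^2}{\lambda_0}.$$

Apply the lower bound of Lemma 2 to the first term of (13), and then use (14) and (12). The contraction (12) also holds in the norm weighted by $M_k^{-1}$, because the same matrices act on both components of $z_k^-$. Apply the upper bound of Lemma 2, with parameter $\tau$, to the second term. We obtain

$$\lambda_0R_k\ge\|\hat y_k\|^2+\|z_k\|^2_{M_k^{-1}}-\|\hat o_k\|^2-\|z_{k-1}\|^2_{M_{k-1}^{-1}} .$$

Summing over $k$ gives $\lambda_0\sum_kR_k\ge\|\hat y\|^2-\|S\hat y\|^2\ge0$, by Lemma 1. ∎

**Corollary 1 (Arbitrary connectivity).** *Suppose that every block of $m$ rounds can implement multiplication by a matrix of $\mathcal W_{\lambda_0/2}$. Then (6) is achieved with the same oracle calls and at most $m(K+\log_2\Gamma)$ rounds. For any $\lambda\in(0,1)$, one may take:*

- *$m=\lceil\log(2/\lambda_0)/\log(1/\lambda)\rceil$, for time-varying matrices in $\mathcal W_\lambda$;*
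- *$B$ times this value, if only the products of $B$ consecutive matrices lie in $\mathcal W_\lambda$;*
- *$m=\lceil\operatorname{arccosh}(2/\lambda_0)/\operatorname{arccosh}(1/\lambda)\rceil$, for a fixed symmetric $W\in\mathcal W_\lambda$.*

*Proof.* Apply Theorem 1 with one block in place of each round. The first two cases use the product of the matrices. The last uses $C_m(W/\lambda)/C_m(1/\lambda)$, where $C_m$ is the Chebyshev polynomial of the first kind. ∎

For fixed $\varepsilon$ and $\mu\le L/2$, the first and last totals are $O(K/(1-\lambda))$ and $O(K/\sqrt{1-\lambda})$. For accelerated methods, these are the communication orders obtained in [9]–[12].

## IV. Application to optimal methods

### A. Optimized gradient method (OGM)

In Sections IV-A and IV-B, we take $\mu=0$, $h=0$ and $\mathcal P=\mathcal P_{\rm obj}$, so our normalization is $L=1$. Define $\theta_0=0$ and positive numbers $\theta_1,\dots,\theta_n$ by

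$$\theta_k^2-\theta_k=\theta_{k-1}^2\quad(1\le k\le K),\qquad \theta_n^2-\theta_n=2\theta_K^2 .$$

Then $\theta_k\sim k/2$ and $\theta_n^2\sim2\theta_K^2$. OGM has $w(\mathcal M)=1/(2\theta_n^2)$ [5]. No deterministic method with $K$ gradient calls does better in large dimension [6].

The next lemma shows that this constant forces the classical certificate of [3], [5]. Related uniqueness questions are studied in [24]. We give a direct proof of the statement we need.

**Lemma 3.** *Let $\mathcal M$ have $K$ gradient calls and $w(\mathcal M)\le1/(2\theta_n^2)$. As $w\downarrow1/(2\theta_n^2)$, any positive certificates for $w$ converge to the weights*

$$\nu_{k-1,k}=D_{k-1}\quad(k\ge2),\qquad \nu_{*k}=D_k-D_{k-1}, \tag{15}$$

*all other weights being zero. Here $D_k=4\theta_k^2$ for $k\le K$, and $D_n=2\theta_n^2$.*

*Proof.* Use the elimination of Section III-A, with $c=1/w$. Put

$$e_k=\nu^k_{*k},\qquad m_k=\nu^k_{k\diamond},\qquad c_k=\sum_{j=1}^k\nu^k_{j\diamond}=c-\nu^k_{*\diamond}.$$

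Then $c_0=0$, $c_n=m_n=c$, $m_k\le\min(c_k,D_k)$ and $c_k-c_{k-1}=e_km_k/D_k$.

On scalar data that follow the method and have $a_\diamond=0$, equations (4) and (8) give

$$\sum_{l=1}^nD_l(a_l-\tilde a_l)(b_l-\tilde b_l)+x_*^2\ge\tfrac c2a_n^2 .$$

Choose $a_l=0$ for $l<k$, $a_k=1$, and $a_l=\tilde a_l$ for $l>k$. The left side becomes $D_k+e_kx_*+x_*^2$. Minimizing over $x_*$ gives $e_k^2\le4D_k$ for $k\le K$, and $e_n^2\le4D_n-2c$. Consequently,

$$\frac{(c_k-c_{k-1})^2}4\le\frac{m_k^2}{D_k}\le m_k\le c_k\quad(k\le K),\qquad (c-c_K)^2\le2c\Big(1-\big(1-\tfrac c{D_n}\big)^2\Big). \tag{16}$$

Forward induction in (16) gives $c_k\le4\theta_k^2$ for $k\le K$. We also have $c_K\ge c-\sqrt{2c}$ and $c_{k-1}\ge c_k-2\sqrt{c_k}$. As $c\to2\theta_n^2$, backward induction thus gives $c_k\to4\theta_k^2$.

It then follows from (16) that, for every $k\le n$, the numbers $D_k$, $m_k$ and $c_k$ all tend to the value of $D_k$ given in the statement.

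Since $D_k-m_k\to0$, we have $\nu^k_{kl}\to0$ for $l\ne\diamond$. In the limit, elimination therefore changes only the arcs into $\diamond$, and no arc goes from $k$ to $*$ or to an earlier call.

Since $c_k-m_k\to0$, we have $\nu^k_{j\diamond}\to0$ for $1\le j<k$. The relation $\nu^{k-1}_{j\diamond}=\nu^k_{j\diamond}+\nu^k_{jk}m_k/D_k$ now shows that $\nu_{jk}\to0$ for $1\le j<k-1$, and that $\nu_{k-1,k}-D_{k-1}\to0$. The remaining weight into $k$ comes from $*$. ∎

The limit (15) is a certificate for $w=1/(2\theta_n^2)$ with all $D_k>0$. Theorem 1 therefore applies with the exact constant.

**Corollary 2 (Decentralized OGM).** *If $0<\lambda<3-2\sqrt2$ and $0<\varepsilon\le1/2$, then $K$ gradient calls per agent and $K+O_\lambda(\log(K/\varepsilon))$ rounds suffice to guarantee*

$$f(\bar x)-f(x^*)\le\frac{L\|x^0-x^*\|^2+\varepsilon\zeta^2/L}{2\theta_n^2}.$$

The constant $1/(2\theta_n^2)$ cannot be improved, since a decentralized method reduces to a centralized one when all the $f_i$ are equal.

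### B. Sharpness of the threshold

**Theorem 2 (Sharp threshold).** *Let $0<\lambda<1$. Consider a decentralized method with $K$ gradient calls, which may transmit any number of vectors per round. Suppose that it guarantees*

$$f(\bar x)-f(x^*)\le\frac{L\|x^0-x^*\|^2}{2\theta_n^2} \tag{17}$$

*for $N=3$, in every dimension, for all $f_i\in\mathcal F_{0,L}$ with a common minimizer $x^*$, and for every fixed nonnegative $W\in\mathcal W_\lambda$. Then it uses at least $K-1$ rounds.*

*If $\lambda>3-2\sqrt2$, there are $\eta>0$ and $K_0$, depending only on $\lambda$, such that it uses at least $(1+\eta)K$ rounds whenever $K\ge K_0$.*

*Proof.* The classes $\mathcal W_\lambda$ are nested, so we may assume $\lambda\le1/2$. Let $T_k$ be the number of rounds performed before call $k$. The stacked query points have the form

$$x_k=-\sum_{j<k}H_{kj}(W)\,a_j,$$

where $H_{kj}$ is a real polynomial of degree at most $T_k-T_j$. Call a lower triangular polynomial matrix *admissible* if its entries obey these degree bounds. Admissible matrices are closed under sums and products, and under inversion when the diagonal entries are nonzero.

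*Step 1: a family of instances.* Let $\omega$ be a primitive cube root of unity, and let $\delta\in\mathbb C$ satisfy $|\delta|=\lambda$. Index the agents by $0,1,2$ and set

$$W_{ii'}=\tfrac13\big(1+2\operatorname{Re}(\delta\omega^{i-i'})\big).$$

This circulant matrix is nonnegative, belongs to $\mathcal W_\lambda$, and has eigenvalue $\delta$ on $(1,\omega,\omega^2)$.

View $\mathbb R^{d'}\times\mathbb C^{d'}$ as a Euclidean space, and let $Q$ multiply the complex component by $\omega$. Take any $f_0\in\mathcal F_{0,1}$ that has a minimizer $x^*$ with zero complex component, and set $f_i=f_0\circ Q^{-i}$.

By induction, each vector of agent $i$ is $Q^i$ times the corresponding vector of agent $0$. For agent $0$, a round fixes the real component and multiplies the complex one by $\delta$. Its two components thus follow (2) with the matrices $H(1)$ and $H(\delta)$. The average output $\bar x$ is its output with the complex component set to zero, and $f(\bar x)=f_0(\bar x)$.

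Consider the data sets for $f_0$ with this structure, with node $n$ placed at $\bar x$. By interpolation, (17) holds whenever their slacks are nonnegative. The proof of Proposition 1 applies unchanged, with one real and one Hermitian Gram matrix. For every $w>1/(2\theta_n^2)$, it gives positive weights that satisfy (4) on all these data sets.

Setting the complex components to zero shows that these weights are also certificates for the centralized method $H(1)$. By Lemma 3, they converge to (15), whatever $\delta$ is.

For the weights (15), we have $\tilde a_k=a_\diamond$. Evaluate (8) with $\diamond$ a copy of node $n$, and put $\Delta_k=D_kb_k-D_{k-1}b_{k-1}$. The limit of (4) becomes

$$\sum_{k=1}^K\langle a_k-a_n,\ \Delta_k+4\theta_kx_*\rangle+2\theta_n^2\langle a_n,x_*-x_n\rangle+\theta_n^2\|a_n\|^2+\|x_*\|^2\ge0. \tag{18}$$

*Step 2: the real component.* Take scalar real data with $a_n=0$, and minimize (18) over $x_*$. This gives

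$$\sum_{k\le K}a_k\Delta_k-4\Big(\sum_{k\le K}\theta_ka_k\Big)^2\ge0 .$$

The coefficient of $a_k$ in $\Delta_k$ is $4\theta_k^2$. This positive semidefinite form therefore has a zero diagonal, and so it vanishes. Since $\Delta_k$ depends only on $a_1,\dots,a_k$, it follows that $\Delta_k=4\theta_k(A_k+A_{k-1})$, where $A_k=\sum_{j\le k}\theta_ja_j$. Solving for $A_K$ yields

$$\sum_{k\le K}a_k\Delta_k=4A_K^2=\frac14\Big(\sum_{k\le K}\frac{(-1)^k\Delta_k}{\theta_k}\Big)^2. \tag{19}$$

*Step 3: the complex component.* Take scalar complex data with zero real components, so that $x_*=x_n=0$. Minimizing (18) over $a_n$ gives

$$\operatorname{Re}\sum_{k\le K}\overline{a_k}\,\Delta_k\ge\frac1{4\theta_n^2}\Big|\sum_{k\le K}\Delta_k\Big|^2. \tag{20}$$

On the first $K$ indices, we have $b=(I+H(\delta))a$. Hence $a=Y(\delta)\Delta$ for an admissible matrix $Y$. Let $U$ be the lower triangular matrix with ones on the diagonal and twos below it. The matrix $Z=4Y-U/\theta_n^2$ is admissible. By (20), $Z(\delta)$ has a positive semidefinite Hermitian part whenever $|\delta|=\lambda$.

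*Step 4: the minimum principle.* Define

$$\hat Z_{kj}(s)=s^{T_k-T_j}Z_{kj}(\lambda/s).$$

By admissibility, $\hat Z$ is a polynomial in $s$. For $|s|=1$, it is unitarily similar to $Z(\lambda/s)$. For every vector $v$, the harmonic function $\operatorname{Re}(v^*\hat Z(s)v)$ is thus nonnegative on the unit circle, and therefore at $s=\lambda$.

The entries of $\hat Z(\lambda)$ are $\lambda^{T_k-T_j}Z_{kj}(1)$, and (19) gives the symmetric part of $Y(1)$. We conclude that

$$\left[\lambda^{|T_k-T_j|}\left(\frac{(-1)^{k-j}}{\theta_k\theta_j}-\frac1{\theta_n^2}\right)\right]_{k,j=1}^K\succeq0. \tag{21}$$

*Step 5: counting the rounds.* Let $I$ be an interval of calls. Test (21) with the vector equal to $\theta_k$ on $I$ and zero elsewhere:

$$\sum_{j,k\in I}(-1)^{k-j}\lambda^{|T_k-T_j|}\ \ge\ \frac{\theta_{\min I}^2}{\theta_n^2}\sum_{j,k\in I}\lambda^{|T_k-T_j|}. \tag{22}$$

Taking $I=\{k,k+1\}$ excludes $T_{k+1}=T_k$. This proves the bound $K-1$.

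Suppose now that $I$ consists of $m$ calls separated by single rounds. Then (22) reads

$$\frac{\theta_{\min I}^2}{\theta_n^2}\le\kappa_m:=\frac{\sum_{j,k=1}^m(-\lambda)^{|k-j|}}{\sum_{j,k=1}^m\lambda^{|k-j|}}.$$

As $m\to\infty$, $\kappa_m$ tends to $\big(\frac{1-\lambda}{1+\lambda}\big)^2$. This limit is less than $1/2$ precisely when $\lambda>3-2\sqrt2$.

In that case, fix $m$ and $\beta\in(0,1)$ such that $\kappa_m<\beta^2/2$. For large $K$, every $k\ge\beta K$ satisfies $\theta_k^2/\theta_n^2>\kappa_m$. Each block of $m$ consecutive calls in this range must then contain two successive calls separated by at least two rounds. The method therefore uses at least $K-1+\lfloor(1-\beta)K/m\rfloor$ rounds, and we may take $\eta=(1-\beta)/(2m)$. ∎

### C. Strongly convex and composite problems

ITEM has the optimal constant for $\mathcal P_{\rm dist}$ on $\mathcal F_{\mu,L}$ [7]. By Theorem 1, this constant can be approached arbitrarily closely on every network with $\lambda<1/3$. For fixed $\lambda$ and $\varepsilon$, and $\mu\le L/2$, this takes $K+O(K\sqrt{\mu/L}+\log K)$ rounds.

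OptISTA also fits Definition 1. With $K'$ gradient calls and $K'$ proximal calls, it attains the optimal constant $1/(2(\theta^2-1))$ for $\mathcal P_{\rm obj}$ on composite problems [8]. Here $\theta$ is the last OGM parameter for $K'$ steps. Theorem 1 and Corollary 1, with $K=2K'$, carry this guarantee over to directed, time-varying networks.

## V. Conclusion

A centralized PEP certificate contains enough information to decentralize the method it certifies. Eliminating its nodes one at a time gives the coefficients of a decentralized method with the same guarantee. Below the threshold $3-2\sqrt2$, this method needs essentially one round per oracle call on smooth convex problems. Above the threshold, no decentralized method keeps the exact OGM guarantee at that cost.

Our lower bound uses directed networks, the objective criterion and the exact optimal constant. We have not determined the threshold for symmetric networks, nor shown that $1/3$ is sharp for the distance criterion. The construction may store all past oracle responses, and it does not cover private nonsmooth functions.

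## Appendix: Proof of Proposition 2

Run the method in dimension one on $f(x)=\frac t2(x-1)^2$ and $h=0$, with $t\in[\mu,L]$. Then $1-x_k=\pi_k(t)$, where $\pi_k$ is a polynomial of degree at most $K$ with $\pi_k(0)=1$.

For a gradient call $k$, the slacks of $(k,*)$ and $(*,k)$ both equal $\frac12(t-\mu)(L-t)\pi_k(t)^2$. The other slacks and $\mathcal P$ are nonnegative, so (4) gives

$$\sum_k\tfrac12(\nu_{k*}+\nu_{*k})\,(t-\mu)(L-t)\,\pi_k(t)^2\le1. \tag{23}$$

Substitute $t=(L+\mu-\cos\varphi)/2$, so that $(t-\mu)(L-t)=\frac14\sin^2\varphi$. Expand $\pi_k(t)=\sum_{m=0}^Ks_mU_m(\cos\varphi)$ in Chebyshev polynomials of the second kind. By orthogonality, the mean of $(t-\mu)(L-t)\pi_k(t)^2$ over $\varphi\in[0,\pi]$ is $\frac18\sum s_m^2$.

The value $t=0$ corresponds to the argument $L+\mu=(\rho+\rho^{-1})/2$, at which $0<U_m\le(m+1)\rho^m$. The Cauchy–Schwarz inequality gives

$$1=\pi_k(0)^2\le n^3\rho^{2K}\sum_m s_m^2 .$$

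Averaging (23) over $\varphi$ now yields $\sigma\le8n^3\rho^{2K}$. ∎
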